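# Stochastic Inverse Problem without Metastability: Global Convergence for Nonlinear Forward Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic inverse problem asks for a parameter distribution whose push-forward matches a given data distribution. We study its Wasserstein gradient flow, with a quadratic Wasserstein loss and an entropic regularizer of strength $\alpha$, for an arbitrary bounded Lipschitz forward map. In the deterministic problem, escaping a spurious minimum takes a time exponential in $1/\alpha$. We show that this obstruction disappears when the data cover the range of the map: the flow converges globally and exponentially, at a rate polynomial in $\alpha$. For general data in the range, the worst-case energy barrier is exactly half the squared radius of the largest hole in the data. We deduce polynomial-time reconstruction from noisy data, and prove the same rate for the finite particle solver.

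## 1. Introduction

A deterministic inverse problem recovers $u$ from $y=\mathcal G(u)$, usually by descending the misfit $U(u)=\frac12|\mathcal G(u)-y|^2$. If $\mathcal G$ is nonlinear, descent may stop at a spurious minimum. Noise of strength $\alpha$ releases it, but only after a time of order $e^{H/\alpha}$, where $H$ is the depth of the well [11].

In a stochastic inverse problem the datum is a probability measure $\nu$, and one seeks $\rho$ with $\mathcal G\#\rho\approx\nu$. Li, Wang and Yang [17] proposed solving it by a Wasserstein gradient flow. Li, Oprea, Wang and Yang [15, 16] developed its stability and regularization theory. They proved exponential decay of the KL loss along sufficiently regular flows, for linear $\mathcal G$ and for maps with $D\mathcal G\,D\mathcal G^\top\succeq\sigma_0^2\mathsf I$. Under either hypothesis the deterministic misfit has no spurious minima. This leaves a basic question:

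> *Can the gradient flow solve a stochastic inverse problem efficiently when the forward map has folds and spurious minima?*

We pair the Wasserstein loss with the entropy relative to a prior $\mathcal M$, one of the combinations left open in [15]:

$$E(\rho)=W(\rho)+\alpha\,\mathrm{KL}(\rho\|\mathcal M),\qquad W(\rho)=\tfrac12\mathcal W_2^2(\mathcal G\#\rho,\nu).\tag{1}$$

With $\varphi_t$ a Kantorovich potential from $\mathcal G\#\rho_t$ to $\nu$, the gradient flow is

$$\partial_t\rho_t=\nabla\cdot\Big(\rho_t\nabla\Big[\varphi_t\circ\mathcal G+\alpha\log\frac{d\rho_t}{d\mathcal M}\Big]\Big).\tag{2}$$

We consider three problems.

- **Problem I: Global convergence.** How fast does (2) converge from an arbitrary initial density?
- **Problem II: The energy barrier.** For which data can it be exponentially slow?
- **Problem III: Noisy data and particles.** Do the guarantees survive measurement error and a finite ensemble?

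Equation (2) is a mean-field Langevin dynamics. The general global rates for such dynamics, due to Chizat [6] and Nitanda, Wu and Suzuki [18], rest on a log-Sobolev inequality for every measure proportional to $e^{-\varphi_t\circ\mathcal G/\alpha}\mathcal M$. These measures can have deep wells, and the resulting rate is of order $e^{-C/\alpha}$. The rates for regularized transport losses in [7], and those obtained from density bounds in [8], are also exponentially small. Wang and Chizat [20] obtain the sharp rate near equilibrium for smooth losses. Lelièvre, Lin and Monmarché [13] treat an entropic loss when $\mathcal G$ is a coordinate projection. We know of no earlier global rate polynomial in $\alpha$ for general forward maps.

Our findings are as follows.

1. For every bounded Lipschitz $\mathcal G$, the flow converges exponentially at a rate proportional to a coverage coefficient of the data (Theorem 1). For data spread over a $d$-dimensional range, the rate is at least $c\alpha^{3+d/2}$ (Corollary 1). The wells of the misfit play no role.
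2. If $h$ is the radius of the largest hole that the data leave in the range, the worst relaxation time over forward maps is $\exp((h^2/2+o(1))/\alpha)$ (Theorem 2). Both the regularizer and the choice of loss matter (Proposition 2).
3. Mixing arbitrary data with a small amount of simulated data gives global minimization and stable reconstruction in polynomial time (Theorem 3). The particle solver converges at the rate of Theorem 1, up to an error controlled uniformly in time (Theorem 4).

Throughout, $\mathcal D\subset\mathbb R^m$ is open, and $\mathcal M$ is a probability measure with a positive continuous density on $\mathcal D$. We assume

$$\mathrm{Ent}_{\mathcal M}(g^2)\le\frac2\lambda\int|\nabla g|^2d\mathcal M,\qquad g\in H^1(\mathcal M),\tag{3}$$

which implies $\mathrm{Var}_{\mathcal M}(g)\le\lambda^{-1}\int|\nabla g|^2d\mathcal M$ [1]. Gaussian priors and uniform priors on bounded convex sets qualify.

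The map $\mathcal G:\mathcal D\to\mathbb R^n$ is bounded and $L$-Lipschitz, and $\mathcal R$ is the closure of its range. The data have compact support $Y$, not necessarily inside $\mathcal R$. We put $\Delta=\operatorname{diam}(\mathcal R\cup Y)$. A function on $\mathcal R$ is identified with its composition with $\mathcal G$, and $\nabla$ always acts on $u$.

Write $c(x,y)=\frac12|x-y|^2$ and $\bar c(x,y)=c(x,y)-\min_{x'\in\mathcal R}c(x',y)$. The two *coverage coefficients* are

$$k_\nu=\min_{x\in\mathcal R}\int e^{-\bar c(x,y)/\alpha}d\nu(y),\qquad k_{\mathcal M}=\min_{y\in Y}\int e^{-\bar c(\mathcal G(u),y)/\alpha}d\mathcal M(u).$$

Both lie in $(0,1]$. We have $\bar c\le c$, and $\bar c(x,y)\le\Delta|x-x_y|$ if $x_y\in\mathcal R$ is nearest to $y$. Hence

$$k_\nu\ge e^{-1/2}\inf_{x\in\mathcal R}\nu(B(x,\sqrt\alpha)),\qquad k_{\mathcal M}\ge e^{-\Delta}\inf_{x\in\mathcal R}(\mathcal G\#\mathcal M)(B(x,\alpha)).\tag{4}$$

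## 2. Problem I: global convergence

The deterministic problem is the case $\nu=\delta_y$. There (2) is the Langevin equation for $U$, and its landscape never changes. For general data the landscape $\varphi_t$ responds to $\rho_t$. We first describe this response and then derive the rate.

### 2.1. Potentials, the minimizer and the flow

Given $\varphi:\mathcal R\to\mathbb R$, call $y\in Y$ *active* at $x\in\mathcal R$ if

$$\varphi(x')-\varphi(x)\le c(x',y)-c(x,y)\qquad\text{for all }x'\in\mathcal R.\tag{5}$$

We call $\varphi$ a *potential* if every $x$ has an active point. A potential is $\Delta$-Lipschitz and has oscillation at most $\Delta^2/2$. Wherever $\mathcal G$ and $\varphi\circ\mathcal G$ are differentiable, (5) gives

$$\nabla\varphi(u)=D\mathcal G(u)^\top(\mathcal G(u)-y)\qquad\text{for every }y\text{ active at }\mathcal G(u).\tag{6}$$

A potential is *optimal* for $\rho$ if some coupling of $\mathcal G\#\rho$ and $\nu$ is concentrated on active pairs. By Kantorovich duality [19, Theorem 5.10], an optimal potential exists, every optimal coupling is concentrated on its active pairs, and

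$$W(\rho')\ge W(\rho)+\int\varphi\,d(\rho'-\rho)\qquad\text{for all }\rho'.\tag{7}$$

If $\rho\ll\mathcal M$, then (6) shows that all optimal potentials have the same gradient $\rho$-almost everywhere.

**Lemma 1.** *The functional $E$ has a unique minimizer $\rho_\alpha=w\mathcal M$. Here $w=e^{-\varphi_\alpha/\alpha}$, where $\varphi_\alpha$ is an optimal potential for $\rho_\alpha$. If $y$ is active at $x$ for $\varphi_\alpha$, then*

$$w(x)\le e^{-\bar c(x,y)/\alpha}/k_{\mathcal M}.\tag{8}$$

*Proof.* The entropy is strictly convex, its sublevel sets are weakly compact in $L^1(\mathcal M)$, and $W$ is continuous on them. This gives existence and uniqueness.

Let $\mathcal K$ be the compact convex set of pairs $(\varphi,\psi)$ of $\Delta$-Lipschitz functions on $\mathcal R$ and $Y$, bounded by $\Delta^2$, with $\varphi(x)+\psi(y)\le c(x,y)$. Then $E(\rho)$ is the maximum over $\mathcal K$ of

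$$\mathcal L(\rho)=\int\varphi\,d\rho+\int\psi\,d\nu+\alpha\,\mathrm{KL}(\rho\|\mathcal M).$$

This expression is convex in $\rho$, and affine and continuous on $\mathcal K$. The minimax theorem [9] provides a pair with $\inf\mathcal L=\min E$.

Replace $\varphi$ by the potential $\min_y[c(\cdot,y)-\psi(y)]\ge\varphi$. The equality persists, since still $\mathcal L\le E$. Therefore $\mathcal L(\rho_\alpha)=E(\rho_\alpha)=\inf\mathcal L$. The first equality makes $\varphi$ optimal, and the second gives $\rho_\alpha\propto e^{-\varphi/\alpha}\mathcal M$. We add a constant to $\varphi$ to normalize.

Finally, (5) reads $w(x')\ge w(x)e^{\bar c(x,y)/\alpha}e^{-\bar c(x',y)/\alpha}$. Integrating in $x'$ against $\mathcal G\#\mathcal M$ gives (8). ∎

The next lemma is the property of the transport loss on which the argument depends. Its first inequality is a form of the known comparison principle for Kantorovich potentials; compare [12].

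**Lemma 2.** *Let $\varphi$ be optimal for a probability measure $\rho$ on $\mathcal D$, with $\max_{\mathcal R}\varphi=0$. Put $p=(\varphi-\varphi_\alpha)/\alpha$. Then*

$$\int e^pd\rho\ge\int e^pd\rho_\alpha,\qquad\int e^{\varphi/\alpha}d\rho\ge k_\nu.$$

*Proof.* Glue optimal couplings along $\nu$ to obtain a random triple $(x,x',y)$ with $x\sim\mathcal G\#\rho$ and $x'\sim\mathcal G\#\rho_\alpha$. By (5),

$$\varphi(x')-\varphi(x)\le c(x',y)-c(x,y)\le\varphi_\alpha(x')-\varphi_\alpha(x).$$

Thus $p(x)\ge p(x')$, which proves the first inequality. If $\varphi(x^*)=0$, then (5) gives $\varphi(x)\ge c(x,y)-c(x^*,y)\ge-\bar c(x^*,y)$, which proves the second. ∎

A *solution* of (2) is a curve of probability measures $\rho_t=f_t\mathcal M$ with $f\in L^2_{\rm loc}([0,\infty);H^1(\mathcal M))$ and $\partial_tf\in L^2_{\rm loc}([0,\infty);H^1(\mathcal M)')$, such that for almost every $t$

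$$\langle\partial_tf,\zeta\rangle=-\int(\alpha\nabla f_t+f_t\nabla\varphi_t)\cdot\nabla\zeta\,d\mathcal M,\qquad\zeta\in H^1(\mathcal M),\tag{9}$$

with $\varphi_t$ optimal for $\rho_t$. This includes the no-flux boundary condition. For $\rho=f\mathcal M$ with $\sqrt f\in H^1(\mathcal M)$, define the dissipation

$$I(\rho,\varphi)=\int\big|2\alpha\nabla\sqrt f+\sqrt f\,\nabla\varphi\big|^2d\mathcal M.$$

**Proposition 1.** *Every initial density $f_0\in L^2(\mathcal M)$ admits a global solution. Along every solution, $E(\rho_t)$ is locally absolutely continuous, with derivative $-I(\rho_t,\varphi_t)$.*

*Proof.* On each interval $[j\tau,(j+1)\tau)$, freeze an optimal potential of the measure at time $j\tau$. The drift is bounded by $\Delta L$, so Lions' theorem [2, Theorem 10.9] solves the linear equation (9). Testing with the negative part and with $1$ gives nonnegativity and conservation of mass. Testing with the solution $f^\tau$ bounds it in $L^\infty L^2\cap L^2H^1$, and hence bounds $\partial_tf^\tau$ in $L^2(H^1)'$. These bounds are uniform in $\tau$ on bounded time intervals.

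Pass to a weakly convergent subsequence. For every $t$, both $f_t^\tau$ and $f^\tau_{\tau\lfloor t/\tau\rfloor}$ converge weakly in $L^2(\mathcal M)$ to $f_t$. For fixed $t$, the normalized frozen potentials are precompact in $C(\mathcal R)$, and each limit is optimal for $\rho_t$. Limits of active points are active, so by (6) the gradients converge almost everywhere along the same subsequence. Thus $f_t^\tau\nabla\varphi_t^\tau\rightharpoonup f_t\nabla\varphi_t$. This limit does not depend on the limiting potential, and we may pass to the limit in (9).

For any solution, test (9) with $\log(f+\eta)$, integrate in time, and let $\eta\downarrow0$. This shows that $\sqrt f\in L^2_{\rm loc}H^1$ and

$$\frac d{dt}\mathrm{KL}(\rho_t\|\mathcal M)=-\int\big(4\alpha|\nabla\sqrt{f_t}|^2+\nabla\varphi_t\cdot\nabla f_t\big)d\mathcal M.$$

By (7), $W(\rho_s)-W(\rho_t)$ lies between $\langle f_s-f_t,\varphi_t\rangle$ and $\langle f_s-f_t,\varphi_s\rangle$. Normalized potentials are bounded in $H^1(\mathcal M)$, so $W(\rho_t)$ is absolutely continuous. Letting $s\to t$ from both sides in the lower bound identifies its derivative almost everywhere as $\langle\partial_tf,\varphi_t\rangle$. Combining the two derivatives gives the claim. ∎

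We do not need uniqueness: the convergence results below hold for every solution.

### 2.2. Exponential convergence

Let $b=\|w\|_{L^\infty(\mathcal M)}$, so that $1\le b\le1/k_{\mathcal M}$ by (8). Set

$$\Theta=30+\frac{6\Delta^2}\alpha+\frac{128\Delta^2L^2}{\lambda\alpha^2},\qquad r=\frac{\alpha\lambda k_\nu}{13\,b\,\Theta}.\tag{10}$$

**Theorem 1.** *If $\rho=f\mathcal M$ with $\sqrt f\in H^1(\mathcal M)$, and $\varphi$ is optimal for $\rho$, then*

$$I(\rho,\varphi)\ge r\,\big(E(\rho)-E(\rho_\alpha)\big).\tag{11}$$

*Consequently, every solution of (2) satisfies*

$$\alpha\,\mathrm{KL}(\rho_t\|\rho_\alpha)\le E(\rho_t)-E(\rho_\alpha)\le e^{-rt}\big(E(\rho_0)-E(\rho_\alpha)\big).$$

The idea is to look at the top of the landscape, where no barrier can hold the mass back. By Lemma 2, a definite amount of mass is always there. Small dissipation then forces $\rho$ to resemble a multiple of $e^{-p}\rho_\alpha$, which favors small values of $p$. Lemma 2 also says that $\rho$ favors large values of $p$. Both can hold only if $p$ is almost constant.

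We state the estimate without assuming that $\varphi$ is optimal, since Section 4 needs that generality. Let $\chi(z)$ be $\log_2(8z/k_\nu)$ truncated to $[0,1]$. Thus $\chi=0$ for $z\le k_\nu/8$, and $\chi=1$ for $z\ge k_\nu/4$.

**Lemma 3.** *Let $\rho=f\mathcal M$ with $\sqrt f\in H^1(\mathcal M)$, and let $\varphi$ be any potential with $\max_{\mathcal R}\varphi=0$. Put $p=(\varphi-\varphi_\alpha)/\alpha$ and*

$$z=\int e^pd\rho_\alpha,\qquad Z=\int e^pd\rho,\qquad T=\int e^{\varphi/\alpha}d\rho,$$

$$\mathrm{Err}(\rho,\varphi)=4\chi(z)\Big(1-\frac Zz\Big)+8(1-\chi(z))\Big(1-\frac T{k_\nu}\Big).$$

*Then*

$$\alpha\,\mathrm{KL}(\rho\|\rho_\alpha)+\int(\varphi-\varphi_\alpha)\,d(\rho-\rho_\alpha)\le\frac{I(\rho,\varphi)}r+\alpha\Theta\,\mathrm{Err}(\rho,\varphi).\tag{12}$$

*Proof.* Write $I=I(\rho,\varphi)$, and define

$$a=\sqrt{f/w},\qquad q=\sqrt{e^p/z},\qquad S=\int\big[(a-1)^2+(q-1)^2\big]d\rho_\alpha.$$

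Both $a$ and $q$ are nonnegative unit vectors of $L^2(\rho_\alpha)$. Hence $S\le4$ and $A:=\int aq\,d\rho_\alpha\in[0,1]$.

*Step 1: the dissipation controls $S$.* Let $g=\sqrt f\,e^{\varphi/(2\alpha)}=\sqrt z\,aq$ and $\bar g=\int g\,d\mathcal M$. Since $\varphi\le0$, the Poincaré inequality for the prior gives

$$V:=\mathrm{Var}_{\mathcal M}(g)\le\frac I{4\lambda\alpha^2}.$$

Since $\rho_\alpha\le b\mathcal M$,

$$Z-zA^2=\mathrm{Var}_{\rho_\alpha}(g)\le\int(g-\bar g)^2d\rho_\alpha\le bV.\tag{13}$$

For nonnegative $a,q$ we have $(a-1)(q-1)\le(\sqrt{aq}-1)^2\le(aq-1)^2$. Therefore

$$(a-1)^2+(q-1)^2\le(a-q)^2+2(aq-1)^2.$$

Integrating and using (13) twice,

$$
\begin{aligned}
S&\le2(1-A)+2(1-A)^2+2\Big(\frac Zz-A^2\Big)\\
&\le4(1-A^2)+\frac{2bV}z\le\frac{6bV}z+4\Big(1-\frac Zz\Big).
\end{aligned}\tag{14}
$$

For small $z$ we need a second bound. By (13), $\bar g^2\le2Z+2bV$ and $Z\le z+bV$. Hence $T=\bar g^2+V\le2z+5bV$. If $z\le k_\nu/4$, it follows that

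$$S\le4\le\frac{40bV}{k_\nu}+8\Big(1-\frac T{k_\nu}\Big).\tag{15}$$

Adding (14) and (15) with weights $\chi(z)$ and $1-\chi(z)$ yields

$$S\le\frac{48bV}{k_\nu}+\mathrm{Err}\le\frac{12\,bI}{\lambda\alpha^2k_\nu}+\mathrm{Err}.\tag{16}$$

*Step 2: the entropy.* We use a truncation familiar from the tightening of log-Sobolev inequalities [1]. Let $v=(a-2)_+$ and $s=\int v^2d\rho_\alpha\le\min(1,S)$. Separating the cases $a\le4$ and $a>4$ gives

$$a^2\log a^2-a^2+1\le25(a-1)^2+8v^2\log_+v^2.$$

We have $\log(1/w)\le\Delta^2/(2\alpha)$ and $t\log t\ge-1/e$. So, if $s>0$,

$$\int v^2\log_+v^2\,d\rho_\alpha\le\int v^2\log\frac{v^2}s\,d\rho_\alpha+\frac se\le\mathrm{Ent}_{\mathcal M}(v^2w)+\Big(\frac{\Delta^2}{2\alpha}+\frac1e\Big)S.$$

If $s=0$, the left side vanishes. Now $v\sqrt w=(\sqrt f-2\sqrt w)_+$, so

$$|\nabla(v\sqrt w)|\le\mathbf 1_{\{a>2\}}\Big(\frac1{2\alpha}\big|2\alpha\nabla\sqrt f+\sqrt f\,\nabla\varphi\big|+\frac{\Delta L}\alpha\sqrt f\Big).$$

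Also $\rho(a>2)\le4S$. Thus (3) gives $\mathrm{Ent}_{\mathcal M}(v^2w)\le(I+16\Delta^2L^2S)/(\lambda\alpha^2)$, and

$$\mathrm{KL}(\rho\|\rho_\alpha)\le\frac{8I}{\lambda\alpha^2}+\Big(28+\frac{4\Delta^2}\alpha+\frac{128\Delta^2L^2}{\lambda\alpha^2}\Big)S.\tag{17}$$

*Step 3: the transport term.* The oscillation of $p$ is at most $P=\Delta^2/\alpha$. Hence $|\log q|\le P/2$, and therefore $|\log q|\le(1+P/2)|q-1|$. Using $|a^2-1|\le(a-1)^2+2|a-1|$, we obtain

$$\int p\,d(\rho-\rho_\alpha)=2\int(a^2-1)\log q\,d\rho_\alpha\le(2+2P)S.\tag{18}$$

By (17) and (18), the left side of (12) is at most $8I/(\lambda\alpha)+\alpha\Theta S$. Insert (16) and use $8\le b\Theta/k_\nu$. ∎

*Proof of Theorem 1.* Normalize $\max\varphi=0$, and define

$$\mathcal B(\rho)=W(\rho)-W(\rho_\alpha)-\int\varphi_\alpha\,d(\rho-\rho_\alpha).$$

Lemma 1 and (7) give

$$E(\rho)-E(\rho_\alpha)=\alpha\,\mathrm{KL}(\rho\|\rho_\alpha)+\mathcal B(\rho),\qquad0\le\mathcal B(\rho)\le\int(\varphi-\varphi_\alpha)\,d(\rho-\rho_\alpha).\tag{19}$$

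Lemma 2 gives $\mathrm{Err}(\rho,\varphi)\le0$, so (12) implies (11). Proposition 1 and Grönwall's inequality finish the proof. ∎

**Corollary 1.** *Suppose that $\nu\le C_0\,\mathcal G\#\mathcal M$, and that $\nu(B(x,s))\ge c_0s^d$ for all $x\in\mathcal R$ and $0<s\le1$. Then, for $\alpha\le1$,*

$$r\ge c\,\alpha^{3+d/2},$$

*where $c>0$ depends only on $\lambda,L,\Delta,c_0,C_0$.*

*Proof.* By (4) and (10), it suffices to show $b\le C_0$. Here $Y\subset\mathcal R$, and taking $x'=y$ in (5) shows that $w(x)\le w(y)$ on active pairs. For $O=\{w>C_0\}\subset\mathcal R$, this gives

$$\int_Ow\,d(\mathcal G\#\mathcal M)\le\nu(O)\le C_0(\mathcal G\#\mathcal M)(O).$$

Hence $O$ is a null set. ∎

**Remark 1.** Let $\mathcal M$ be uniform on a bounded convex set, and let $\nu=\mathcal G\#\rho^*$, where $\rho^*$ has a density between two positive constants. Then Corollary 1 applies with $d=m$ to *every* Lipschitz map. If $\nu$ has a Lebesgue density bounded below on a convex range with nonempty interior, one can take $d=n$, however large $m$ is. We do not claim that the power of $\alpha$ is optimal.

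## 3. Problem II: the energy barrier

In the deterministic setting, the barrier is the depth of the worst spurious well. We now compute its stochastic counterpart, maximized over forward maps with a given range.

### 3.1. The worst-case barrier

**Theorem 2.** *Let $\mathcal M$ be uniform on a bounded convex set, assume $Y\subset\mathcal R$, and put $h=\max_{x\in\mathcal R}\operatorname{dist}(x,Y)$. The following hold as $\alpha\to0$.*

1. *The rate in Theorem 1 satisfies $r\ge\exp(-(h^2/2+o(1))/\alpha)$.*
2. *If $h>0$, there is a Lipschitz map with the same closed range, defined on a bounded convex set with uniform prior and independent of $\alpha$, for which this is sharp. For the same data $\nu$, some solution with $\rho_0\le2\rho_\alpha$ satisfies*

$$\|\rho_t-\rho_\alpha\|_{L^1}\ge\tfrac12\qquad\text{for }0\le t\le\exp\big((h^2/2-o(1))/\alpha\big).$$

*In particular, relaxation is subexponential in $1/\alpha$ for all such maps if and only if $\operatorname{supp}\nu=\mathcal R$.*

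*Proof.* For each $s>0$,

$$k_\nu\ge e^{-(h+s)^2/(2\alpha)}\inf_{y\in Y}\nu(B(y,s)),$$

and the infimum is positive by compactness. By (4), $k_{\mathcal M}\ge c\alpha^m$. This proves the first claim.

For the second, extend $\mathcal G$ to $\overline{\mathcal D}$ and choose $u_0$ with $\operatorname{dist}(\mathcal G(u_0),Y)=h$. On $\mathcal D\times(-3,3)$ define

$$\widetilde{\mathcal G}(u,s)=\mathcal G\big(u_0+\zeta(s)(u-u_0)\big),\qquad\zeta(s)=\min\{1,(|s|-1)_+\}.$$

From now on $\rho_\alpha$ refers to this map. It is even in $s$. By (8) and (4),

$$m_0:=\rho_\alpha(|s|<1)\le C\alpha^{-m-1}e^{-h^2/(2\alpha)}.$$

Let $g_0$ be $s$ truncated to $[-1,1]$. Evolve it by the Markov semigroup on $L^2(\rho_\alpha)$ with Dirichlet form $\alpha\int|\nabla g|^2d\rho_\alpha$. Then $g_t$ is odd in $s$ and $|g_t|\le1$.

The measure $\rho_t=(1+g_t)\rho_\alpha$ has the same push-forward as $\rho_\alpha$, so $\varphi_\alpha$ is optimal for it. Its density satisfies $\alpha\nabla f_t+f_t\nabla\varphi_\alpha=\alpha w\nabla g_t$. Hence $\rho_t$ solves the nonlinear equation (9). The Dirichlet energy of $g_t$ is nonincreasing and starts at $\alpha m_0$, so

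$$\|\rho_t-\rho_\alpha\|_{L^1}\ge\int g_t^2\,d\rho_\alpha\ge1-m_0-2\alpha m_0t.$$

This proves the second claim. ∎

### 3.2. The role of the regularizer and the loss

Full coverage does not suffice if the entropy is removed. Nor does it give an inequality like (11) for the entropy–entropy pair of [15].

**Proposition 2.** *In both examples below, $\mathcal M$ is uniform and $\nu=\mathcal G\#\mathcal M$.*

1. *Let $\mathcal G(u)=u^3-3u$ on $(-3,3)$ and $\alpha=0$. If $\rho_0([-1,1])>2/3$, then $\inf_tW(\rho_t)>0$ along every weakly continuous solution of (2).*
2. *Let $\mathcal G(u)=|u|^4(1-|u|^2)$ on $B(0,2)\subset\mathbb R^4$, and let $0<\alpha<1/2$. The functional $\mathrm{KL}(\mathcal G\#\rho\|\nu)+\alpha\mathrm{KL}(\rho\|\mathcal M)$ has minimum zero. Yet there are positive densities along which its dissipation tends to zero while its value stays bounded away from zero.*

*Proof.* In the first example, any velocity given by (6), or by an average over active points, is bounded by $\Delta|\mathcal G'(u)|\le C\operatorname{dist}(u,\{\pm1\})$. Test the continuity equation with

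$$\min\Big\{1,\frac{\log_+\big(1/\operatorname{dist}(u,[-1,1])\big)}{\log(1/\varepsilon)}\Big\}.$$

Its integral changes at rate $O(1/\log(1/\varepsilon))$. Letting $\varepsilon\to0$ shows that $\rho_t([-1,1])$ is constant. So $\mathcal G\#\rho_t$ gives $[-2,2]$ mass at least $\rho_0([-1,1])$, whereas $\nu([-2,2])=2/3$.

In the second example, let a bar denote conditional expectation given $\mathcal G$ under $\mathcal M$. For a Lipschitz function $g\ge1$, put

$$\Phi=g^{2(1+\alpha)/\alpha},\qquad f=\Phi\,\bar\Phi^{-1/(1+\alpha)},\qquad\rho\propto f\mathcal M.$$

Then $\bar f=\bar\Phi^{\alpha/(1+\alpha)}\ge1$. Up to a constant, the first variation is $\log\bar f+\alpha\log f=\alpha\log\Phi$. The dissipation is therefore

$$\alpha^2\int|\nabla\log\Phi|^2d\rho\le C\int|\nabla g|^2(\Phi/\bar\Phi)^{1/(1+\alpha)}d\mathcal M.\tag{20}$$

Fix $s\in(2\alpha,1)$. Take $g$ radial and piecewise linear, equal to $\varepsilon^{-s}$ for $|u|\le\varepsilon$, to $2$ for $2\varepsilon\le|u|\le1-\varepsilon^4/10$, and to $1$ for $|u|\ge1$.

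A small positive level set of $\mathcal G$ consists of two spheres, with conditional weights proportional to $1/\big|4-6|u|^2\big|$. The weight of the inner sphere tends to $1/3$. Thus $\Phi/\bar\Phi\le4$ on $\varepsilon<|u|<2\varepsilon$, and this shell contributes $O(\varepsilon^{2-2s})$ to (20).

On the outer transition shell, $0<\mathcal G\le\varepsilon^4/5$, so the corresponding inner sphere lies in $|u|<\varepsilon$. This shell contributes $O(\varepsilon^{2s/\alpha-4})$. Both contributions tend to zero.

Finally, $\bar f=1$ on $|u|>1$. On $|u|<1$ we have $\bar f=4$, except on a set of measure $O(\varepsilon^4)$ where $\bar f\le\varepsilon^{-2s}$. Hence $\rho(\mathcal G<0)\to15/19$, while $\nu((-\infty,0))=15/16$. Pinsker's inequality concludes the proof. ∎

**Remark 2.** The second example rules out any positive lower bound on the dissipation in terms of the energy gap. It does not show that the entropy–entropy flow fails to converge.

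## 4. Problem III: noisy data and particles

### 4.1. Reconstruction from arbitrary data

Measured data $\rho_y^\delta$ need not cover the range. We restore coverage by adding simulated data, much as defensive mixtures are used in importance sampling [10]:

$$\nu=(1-\theta)\rho_y^\delta+\theta\,\mathcal G\#\mathcal M.\tag{21}$$

We assume

$$(\mathcal G\#\mathcal M)(B(x,s))\ge c_0s^d,\qquad x\in\mathcal R,\quad0<s\le1.\tag{22}$$

For a uniform prior on a bounded convex set, this holds with $d=m$ for every Lipschitz map.

**Theorem 3.** *Assume (22), and let $\rho_y^\delta$ be any compactly supported probability measure. Run (2) from $\rho_0=\mathcal M$ with the data (21). Below, $C$ depends only on $\lambda,L,\Delta,c_0,d$ and, in the second part, on $\operatorname{Lip}\xi$.*

1. *If $\alpha=\theta=\varepsilon\le1/2$, then for $t\ge C\varepsilon^{-4-3d/2}\log(1/\varepsilon)$,*

$$\mathcal W_2^2(\mathcal G\#\rho_t,\rho_y^\delta)\le\inf_\rho\mathcal W_2^2(\mathcal G\#\rho,\rho_y^\delta)+C\varepsilon\log(1/\varepsilon).$$

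2. *Suppose $\mathcal W_2(\rho_y^\delta,\rho_y^*)\le\delta\le1/2$, where $\rho_y^*=e^\xi\,\mathcal G\#\mathcal M$ and $\xi$ is Lipschitz on $\mathcal R$. Put $\rho^\dagger=e^{\xi\circ\mathcal G}\mathcal M$. If $\alpha=\delta$ and $\theta=\delta^2$, then for $t\ge C\delta^{-5-3d/2}\log(1/\delta)$,*

$$\mathrm{KL}(\rho_t\|\rho^\dagger)\le C\delta.$$

The measure $\rho^\dagger$ is the data-consistent solution of [4]: among exact solutions, it is the closest to the prior in relative entropy. If $\mathcal G$ is injective, it is the ground truth.

*Proof.* By (4), $k_\nu\ge c\theta\alpha^{d/2}$ and $k_{\mathcal M}\ge c\alpha^d$. Hence $r\ge c\theta\alpha^{3+3d/2}$. Since $E(\mathcal M)\le\Delta^2/2$, Theorem 1 gives $E(\rho_t)\le\min E+\alpha^2$ at the stated times.

For the first part, let $\rho^y\propto e^{-\bar c(\mathcal G(u),y)/\alpha}\mathcal M$. Convexity of the transport cost and the entropy, applied to $\int\rho^yd\nu(y)$, gives

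$$\min E\le\int\min_{x\in\mathcal R}c(x,y)\,d\nu(y)+\alpha\log(1/k_{\mathcal M}).$$

The integral is at most $\frac12\inf_\rho\mathcal W_2^2(\mathcal G\#\rho,\rho_y^\delta)$. The measures $\nu$ and $\rho_y^\delta$ can be coupled to agree with probability at least $1-\theta$. So $\mathcal W_2^2(\mathcal G\#\rho_t,\rho_y^\delta)\le2E(\rho_t)+\theta\Delta^2$, and the claim follows.

For the second part we follow the argument of Burger and Osher [3]. Put $D_t=\mathcal W_2(\mathcal G\#\rho_t,\nu)$ and $\delta'=\mathcal W_2(\nu,\rho_y^*)\le(1+\Delta)\delta$. We have

$$\mathrm{KL}(\rho_t\|\mathcal M)-\mathrm{KL}(\rho^\dagger\|\mathcal M)=\mathrm{KL}(\rho_t\|\rho^\dagger)+\int\xi\,d(\rho_t-\rho^\dagger).$$

The inequality $E(\rho_t)\le E(\rho^\dagger)+\delta^2$ therefore implies

$$\tfrac12D_t^2+\delta\,\mathrm{KL}(\rho_t\|\rho^\dagger)\le\tfrac12\delta'^2+\delta^2+\delta\,(\operatorname{Lip}\xi)(D_t+\delta').$$

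Young's inequality absorbs the term in $D_t$. ∎

### 4.2. The particle solver

Now let $\nu=\frac1N\sum_j\delta_{y_j}$. For $\mathbf u\in\mathcal D^N$ with empirical measure $\hat\rho$, put

$$H(\mathbf u)=NW(\hat\rho)=\min_\sigma\sum_ic(\mathcal G(u_i),y_{\sigma(i)}),$$

where $\sigma$ runs over permutations. The solver matches particles to data optimally and moves each particle down its own misfit:

$$du_i=-D\mathcal G(u_i)^\top\big(\mathcal G(u_i)-y_{\sigma(i)}\big)dt+\alpha\nabla\log\mathcal M(u_i)\,dt+\sqrt{2\alpha}\,dB_i,$$

with reflection at the boundary. We define its law $P_t=F_t\mathcal M^{\otimes N}$ by the linear equation (9) on $\mathcal D^N$, with $H$ in place of $\varphi_t$ and $F_0\in L^2(\mathcal M^{\otimes N})$. Its energy is

$$E_N(P)=\frac1N\int H\,dP+\frac\alpha N\mathrm{KL}(P\|\mathcal M^{\otimes N}).$$

We assume that the data lie within Hausdorff distance $\eta>0$ of a set $\Sigma$ with the following property: any two of its points are joined by a curve $\gamma:[0,1]\to\Sigma$ with $\|\gamma'\|_\infty+\|\gamma''\|_\infty\le\Gamma$. Bounded convex sets and their images under $C^{1,1}$ maps are examples. Set

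$$\omega=\Delta\big(3\sqrt{\Gamma\eta}+2\eta\big).$$

For $x\in\mathcal R$, let $\varphi_i(x)$ be the optimal assignment cost after $\mathcal G(u_i)$ is replaced by $x$, minus the maximum of this cost over $x$. The function $\varphi_i$ does not depend on $u_i$. The first assertion below is a version of a classical fact about marginal costs in assignment problems [14].

**Lemma 4.** *Each $\varphi_i$ is an optimal potential for $\hat\rho$, and $\operatorname{osc}(\varphi_i-\varphi_j)\le\omega$ for all $i,j$.*

*Proof.* Put $x_j=\mathcal G(u_j)$, and relabel the data so that the identity assignment is optimal. If $\sigma$ is optimal when particle $i$ is moved to $x$, then $y_{\sigma(i)}$ is active at $x$ for $\varphi_i$. So $\varphi_i$ is a potential, and $y_i$ is active at $x_i$.

Move particle $i$ to $x_j$, where $j\ne i$, and take an optimal $\sigma$. Exchanging $\sigma(i)$ and $\sigma(j)$ costs nothing, so we can arrange that $i$ and $j$ lie in different cycles. Replacing the cycle through $j$ by the identity does not increase the cost. Now $\sigma(j)=j$, and one more exchange gives $\sigma(i)=j$. Thus $y_j$ is active at $x_j$ for every $j$, and $\varphi_i$ is optimal.

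Let $\varphi,\varphi'$ be two optimal potentials, and put $\psi=\varphi-\varphi'$. We have

$$\varphi(x)=\min_j\big[c(x,y_j)-c(x_j,y_j)+\varphi(x_j)\big],$$

and likewise for $\varphi'$. It therefore suffices to bound the oscillation of $\psi$ on the points $x_j$. Adding two instances of (5) gives

$$\psi(x_l)-\psi(x_j)\le\langle x_l-x_j,\,y_l-y_j\rangle.\tag{23}$$

Given $j,l$ and an integer $J\ge1$, choose a curve $\gamma$ whose endpoints are within $\eta$ of $y_j$ and $y_l$. For $s=0,\dots,J$, choose a data point within $\eta$ of $\gamma_s=\gamma(s/J)$, starting with $y_j$ and ending with $y_l$. Let $x^0,\dots,x^J$ be their matched positions. Summing (23) along this chain,

$$\psi(x_l)-\psi(x_j)\le2\Delta\eta J+\sum_{s=0}^{J-1}\langle x^{s+1}-x^s,\gamma_{s+1}-\gamma_s\rangle.$$

Summation by parts turns the last sum into

$$\langle x^J-x^0,\gamma_J-\gamma_{J-1}\rangle-\sum_{s=1}^{J-1}\langle x^s-x^0,\gamma_{s+1}-2\gamma_s+\gamma_{s-1}\rangle\le\frac{\Delta\Gamma}J.$$

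Taking $J=\lceil\sqrt{\Gamma/\eta}\,\rceil$ completes the proof. ∎

**Theorem 4.** *Let $\rho_\alpha$, $r$ and $\Theta$ be those of Theorem 1 for the empirical data $\nu$. For all $t\ge0$,*

$$\frac\alpha N\mathrm{KL}(P_t\|\rho_\alpha^{\otimes N})\le E_N(P_t)-E(\rho_\alpha)\le e^{-rt}\big(E_N(P_0)-E(\rho_\alpha)\big)+31\,\Theta\omega.$$

*Proof.* As in Chen, Ren and Wang [5], we condition on all particles but one. Expectations are taken under $P_t$, and $\rho_i$ is the conditional law of $u_i$ given the others. Since $\nabla_{u_i}H=\nabla\varphi_i(u_i)$, the calculation in Proposition 1 gives

$$-\frac d{dt}E_N(P_t)=I_N:=\frac1N\sum_i\mathbb E\,I(\rho_i,\varphi_i).$$

As in (19),

$$E_N(P_t)-E(\rho_\alpha)=\frac\alpha N\mathrm{KL}(P_t\|\rho_\alpha^{\otimes N})+\mathbb E\,\mathcal B(\hat\rho).$$

This proves the first inequality. Tensorization of entropy [1] gives

$$\mathrm{KL}(P_t\|\rho_\alpha^{\otimes N})\le\sum_i\mathbb E\,\mathrm{KL}(\rho_i\|\rho_\alpha).$$

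By (7) and Lemma 4,

$$\mathcal B(\hat\rho)\le\int(\varphi_1-\varphi_\alpha)\,d(\hat\rho-\rho_\alpha)\le\omega+\frac1N\sum_i\int(\varphi_i-\varphi_\alpha)\,d(\delta_{u_i}-\rho_\alpha).$$

In expectation, $\delta_{u_i}$ may be replaced by $\rho_i$, because $\varphi_i$ does not depend on $u_i$. Lemma 3 now yields

$$E_N(P_t)-E(\rho_\alpha)\le\frac{I_N}r+\omega+\frac{\alpha\Theta}N\sum_i\mathbb E\,\mathrm{Err}(\rho_i,\varphi_i).\tag{24}$$

The individual error terms need not be negative, since $\varphi_i$ is optimal for $\hat\rho$ and not for $\rho_i$. We show that their average is small. Let $p_i,z_i$ be the quantities of Lemma 3 for $\varphi_i$, and put

$$\epsilon=\omega/\alpha,\qquad\chi_i=\chi(z_i),\qquad X_i=\frac{e^{p_i(u_i)}}{z_i},\qquad X_i'=\frac{e^{\varphi_i(u_i)/\alpha}}{k_\nu}.$$

Conditioning gives

$$\mathbb E\,\mathrm{Err}(\rho_i,\varphi_i)=\mathbb E\big[4\chi_i(1-X_i)+8(1-\chi_i)(1-X_i')\big].$$

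All $\varphi_i$ have maximum zero, so Lemma 4 also gives $|\varphi_i-\varphi_j|\le\omega$. Apply Lemma 2 to $\hat\rho$ and $\varphi_1$, and compare each $\varphi_i$ with $\varphi_1$. For every configuration we obtain

$$\frac1N\sum_iX_i\ge e^{-\epsilon},\qquad\frac1N\sum_iX_i'\ge e^{-\epsilon},\qquad|\chi_i-\chi_j|\le\frac\epsilon{\log2}.$$

Hence

$$\frac1N\sum_i\chi_i(1-X_i)\le\max_i\chi_i-e^{-\epsilon}\min_i\chi_i\le\tfrac52\epsilon.$$

The same bound holds with $1-\chi_i$ and $X_i'$. So the average error in (24) is at most $30\epsilon$, and

$$E_N(P_t)-E(\rho_\alpha)\le I_N/r+31\,\Theta\omega.$$

Grönwall's inequality concludes the proof. ∎

**Remark 3.** Let $\mathcal G\in C^{1,1}$ on a bounded convex set, and assume (22). Suppose the $y_j$ are independent samples from a law on $\mathcal R$ that also satisfies (22). Chernoff's bound and a union bound over nets give, with probability at least $1-1/N$,

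$$\eta\le C(\log N/N)^{1/d},\qquad k_\nu\ge c\alpha^{d/2},$$

provided $1\ge\sqrt\alpha\ge C(\log N/N)^{1/d}$. Since the data lie in $\mathcal R$, we also have $k_{\mathcal M}\ge c\alpha^{d/2}$. Thus $r\ge c\alpha^{3+d}$, independently of $N$, and the residual in Theorem 4 is $O(\alpha^{-2}(\log N/N)^{1/(2d)})$. Both the time and the number of particles needed for a given accuracy are polynomial. All times in this paper refer to the continuous dynamics; we have not analyzed time discretization.

## References

[1] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[2] H. Brezis, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*, Springer, 2011.

[3] M. Burger and S. Osher, *Convergence rates of convex variational regularization*, Inverse Problems 20 (2004).

[4] T. Butler, J. Jakeman and T. Wildey, *Combining push-forward measures and Bayes' rule to construct consistent solutions to stochastic inverse problems*, SIAM J. Sci. Comput. 40 (2018).

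[5] F. Chen, Z. Ren and S. Wang, *Uniform-in-time propagation of chaos for mean field Langevin dynamics*, arXiv:2212.03050.

[6] L. Chizat, *Mean-field Langevin dynamics: exponential convergence and annealing*, arXiv:2202.01009.

[7] L. Chizat, *Doubly regularized entropic Wasserstein barycenters*, arXiv:2303.11844.

[8] L. Chizat, M. Colombo and X. Fernández-Real, *Convergence of drift-diffusion PDEs arising as Wasserstein gradient flows of convex functions*, arXiv:2507.12385.

[9] K. Fan, *Minimax theorems*, Proc. Natl. Acad. Sci. USA 39 (1953).

[10] T. Hesterberg, *Weighted average importance sampling and defensive mixture distributions*, Technometrics 37 (1995).

[11] R. Holley, S. Kusuoka and D. Stroock, *Asymptotics of the spectral gap with applications to the theory of simulated annealing*, J. Funct. Anal. 83 (1989).

[12] M. Jacobs, I. Kim and J. Tong, *The $L^1$-contraction principle in optimal transport*, Ann. Sc. Norm. Super. Pisa Cl. Sci. (2022).

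[13] T. Lelièvre, X. Lin and P. Monmarché, *Convergence rates for an Adaptive Biasing Potential scheme from a Wasserstein optimization perspective*, arXiv:2501.17979.

[14] H. B. Leonard, *Elicitation of honest preferences for the assignment of individuals to positions*, J. Polit. Econ. 91 (1983).

[15] Q. Li, M. Oprea, L. Wang and Y. Yang, *Stochastic inverse problem: stability, regularization and Wasserstein gradient flow*, arXiv:2410.00229.

[16] Q. Li, M. Oprea, L. Wang and Y. Yang, *Inverse problems over probability measure space*, arXiv:2504.18999.

[17] Q. Li, L. Wang and Y. Yang, *Differential-equation constrained optimization with stochasticity*, arXiv:2305.04024.

[18] A. Nitanda, D. Wu and T. Suzuki, *Convex analysis of the mean field Langevin dynamics*, AISTATS, 2022.

[19] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

[20] G. Wang and L. Chizat, *Local convergence of mean-field Langevin dynamics: from gradient flows to linearly monotone games*, arXiv:2602.11999.
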